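# ERGODIC SUPERCONVERGENCE AND THE EXPONENT 2/3 IN SUBGRADIENT OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

The classical error estimate for a subgradient method contains a term proportional to the step length $\alpha$. This term causes the familiar rate $t^{-1/2}$. It appears in the estimates for the objective values, and also in those for the lower bounds and primal solutions obtained by averaging.

We show that the ergodic lower bounds are more accurate than this. For every convex program over a compact subset of $\Re^n$, with step lengths of order $t^{-r}$, $0<r\le 1/2$, and averages taken over the latter half of the run, their error is $o(\alpha)$. If the objective is a maximum of finitely many smooth convex functions, and the constraints are smooth, convex and satisfy Slater's condition, then the term $\alpha$ can be replaced by $\alpha^2$. No strict complementarity, uniqueness or growth condition is needed. The constants depend on the program.

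For these smooth minimax programs we draw three conclusions. First, the lower bounds converge at the rate $t^{-2/3}$ under step lengths of order $t^{-1/3}$. Second, if the multiplier vector is unique, or a weaker comparability condition holds, then predetermined step lengths close the whole gap between the upper and lower bounds at that rate. Under an additional error bound with exponent $\vartheta\le 1/2$, suitably tuned step lengths make the best objective value converge as $t^{-2/(3-4\vartheta)}$, which is $t^{-2}$ under quadratic growth. Third, no choice of step lengths or averaging weights improves these exponents for the traditional subgradient method, even in two variables.

KEY WORDS: Nonsmooth minimization, subgradient optimization, ergodic convergence, rates of convergence, minimax problems, primal recovery, bounding procedure

## 1 INTRODUCTION

Larsson et al. (1998) showed that a subgradient method delivers optimality certificates, Lagrange multipliers and convergent lower bounds if its subgradients are averaged. Their results are qualitative. The usual way of attaching a rate to them is to estimate the gap between the upper and lower bounds, and then to charge the whole gap to each bound. The oscillation of the iterates across the kinks of the objective makes this gap proportional to the step length.

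We separate the two errors. To first order, the oscillation affects only the upper bound, because a linearization taken on either side of a kink passes almost through the kink. The method can therefore use much longer steps than the classical analysis permits. This observation leads to the exact convergence exponents of the unmodified method on smooth convex minimax programs with comparable multipliers.

## 2 BACKGROUND AND BASIC CONCEPTS

Throughout, $f:\Re^n\to\Re$ is convex, and $X\subset\Re^n$ is nonempty, convex and compact, with diameter $D$. We study

$$\text{[P]}\qquad f^*=\min_{x\in X}f(x),$$

with solution set $X^*$. The normal cone is denoted by $N_X(x)$, and

$$\partial_Xf(x)=\{\gamma\mid f(y)\ge f(x)+\gamma^T(y-x),\ \forall y\in X\}=\partial f(x)+N_X(x).$$

The *conditional subgradient method* (Larsson et al., 1996) starts at $x^0\in X$ and sets

$$x^{t+\frac12}=x^t-\alpha_t\gamma_X^t,\qquad x^{t+1}=\mathtt{proj}(x^{t+\frac12},X).\tag{1}$$

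Here $\alpha_t>0$ and $\gamma_X^t=\gamma^t+\nu^t$, with $\gamma^t\in\partial f(x^t)$ and $\nu^t\in N_X(x^t)$. The *traditional* method has $\nu^t=0$. We assume that $\|\gamma^t\|+\|\nu^t\|\le G$ for all $t$, where $G>0$ is also a Lipschitz constant of $f$ on $X$.

Averages are taken over a *window* $I=\{t_0,\dots,t_1-1\}$. We write $A=\sum_{t\in I}\alpha_t$ and let $\alpha$ be an upper bound on the step lengths in $I$. A bar denotes the ergodic mean, as in $\bar y=A^{-1}\sum_{t\in I}\alpha_ty^t$. The ergodic upper and lower bounds on $f^*$ are

$$\varphi_I=A^{-1}\sum_{t\in I}\alpha_tf(x^t),\qquad f_I^*=\min_{x\in X}A^{-1}\sum_{t\in I}\alpha_t\left(f(x^t)+(\gamma^t)^T(x-x^t)\right).$$

Since the projection is nonexpansive, every $y\in X$ satisfies

$$\|x^{t+1}-y\|^2\le\|x^t-y\|^2-2\alpha_t(\gamma^t)^T(x^t-y)+\alpha_t^2G^2,\tag{2}$$

where $(\gamma^t)^T(x^t-y)\ge f(x^t)-f(y)$. Summation gives the classical estimate

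$$\varphi_I-f_I^*\le\frac{D^2}{2A}+\frac{G^2}{2}\,\alpha.\tag{3}$$

Estimates of this kind give the rate $t^{-1/2}$ for lower bounds and recovered primal solutions (Nedić and Ozdaglar, 2009; Nesterov, 2009). Grimmer and Wang (2026) show that worst-case guarantees on the objective value carry over to such gaps at the same rate. For $0<\vartheta\le1/2$, the *error bound*

$$\mathtt{dist}(x,X^*)\le C\,(f(x)-f^*)^{\vartheta},\qquad x\in X,\tag{4}$$

improves the rate for the objective value to $t^{-1/(2-2\vartheta)}$ (Yang and Lin, 2018; Johnstone and Moulin, 2020). We also allow $\vartheta=0$, which imposes no condition.

Faster ergodic convergence is known in special cases. Supittayapornpong et al. (2017) obtain the rates $t^{-1}$ and $t^{-2/3}$ for primal recovery when the dual function has a unique optimum with linear and quadratic growth, respectively. Our rate $t^{-2/3}$ requires no growth. Bach (2021) and Wirth et al. (2023) prove a related squaring of the rate for the Frank–Wolfe method on polytopes, under curvature and non-degeneracy assumptions.

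We borrow the splitting of the space into sharp and smooth directions from Lemaréchal et al. (2000). Davis et al. (2021) use this geometry to show that subgradient iterates shadow a gradient method on an active manifold. Our argument uses a truncated distance function instead, and needs no such manifold.

The letters $C$ and $c$ denote positive constants that may change from line to line. They depend on the program and on $G$, and in Sec. 3 also on a chosen solution. They do not depend on the window or the step lengths. Our results thus concern a fixed program, and they do not conflict with the lower bounds of Nemirovsky and Yudin (1983), whose programs grow with the number of iterations.

Sec. 3 contains the basic inequality and its consequences for arbitrary convex programs. Sec. 4 proves second-order accuracy for smooth minimax programs. Sec. 5 transfers this accuracy to the upper bounds, and Sec. 6 shows that the exponents are optimal. Sec. 7 lists open questions.

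## 3 MAIN THEORETICAL RESULTS

### 3.1 Preliminaries

Fix $x^*\in X^*$ and put $z^t=x^t-x^*$ and $\Delta_t=f(x^t)-f^*$. Define

$$\pi^t=\frac{x^{t+\frac12}-x^{t+1}}{\alpha_t}\in N_X(x^{t+1}),\qquad d^t=\gamma_X^t+\pi^t=\frac{x^t-x^{t+1}}{\alpha_t}.$$

The affine function

$$\ell_t(x)=f(x^t)+(\gamma_X^t)^T(x-x^t)+(\pi^t)^T(x-x^{t+1})$$

has gradient $d^t$. On $X$ it lies below $f(x^t)+(\gamma^t)^T(x-x^t)$, and hence below $f$. Its error at the solution is

$$e_t=f^*-\ell_t(x^*)=(\gamma_X^t)^Tz^t+(\pi^t)^Tz^{t+1}-\Delta_t\ \ge0.$$

**Lemma 3.1.** *We have $\|d^t\|^2+\|\pi^t\|^2\le\|\gamma_X^t\|^2$ and*

$$\tfrac12\|z^{t+1}\|^2=\tfrac12\|z^t\|^2-\alpha_t(e_t+\Delta_t)+\tfrac12\alpha_t^2\left(\|\gamma_X^t\|^2-\|\pi^t\|^2\right).\tag{5}$$

*Further, $\bar d=(x^{t_0}-x^{t_1})/A$ and*

$$0\le f^*-f_I^*\le\bar e+D\|\bar d\|.\tag{6}$$

*Proof.* Normality gives $(\pi^t)^Td^t\le0$. The first claim follows from $\|\gamma_X^t\|^2=\|d^t\|^2+\|\pi^t\|^2-2(\pi^t)^Td^t$. For (5), expand $\|z^t-\alpha_td^t\|^2$ and use $(d^t)^Tz^t=e_t+\Delta_t+\alpha_t(\pi^t)^Td^t$. The formula for $\bar d$ is a telescoping sum. Finally, $f_I^*$ is at least the minimum over $X$ of $\bar\ell(x)=f^*-\bar e+\bar d^{\,T}(x-x^*)$. ◻

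### 3.2 A sharpened basic inequality

Let $V$ be a subspace, with orthogonal projector $P_V$, such that for some $\kappa>0$,

$$\|P_V(x-x^*)\|\le\kappa\,(f(x)-f^*),\qquad x\in X.\tag{7}$$

Write $v^t=P_Vz^t$ and $u^t=z^t-v^t$. For each $t$, choose *reference vectors* $p^t\in\partial_Xf(x^*)\cap V$ and $q^t\in N_X(x^*)\cap V$, and put

$$\sigma_t=\|\gamma_X^t-p^t\|+\|\pi^t-q^t\|.$$

Let $\rho=(\kappa G^2+G)\alpha$. We call iteration $t$ *outer* if $\|v^{t+1}\|>\rho$, and *inner* otherwise. Define

$$w_t=\begin{cases}\Delta_t/2,&t\text{ outer},\\ \Delta_t-(p^t)^Tz^t-(q^t)^Tz^{t+1},&t\text{ inner}.\end{cases}$$

The choice of the reference vectors ensures that $w_t\ge0$.

The next lemma is the basis of the paper. In contrast to (3), the step length is multiplied by the distance from the subgradients to the reference vectors, rather than by their size.

**Lemma 3.2 (Basic inequality).** *For every window,*

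$$\tfrac12\|z^{t_1}\|^2+A(\bar e+\bar w)\le\tfrac12\|z^{t_0}\|^2+\tfrac12\rho^2+3\rho A\bar\sigma.\tag{8}$$

*Proof.* Define

$$\Psi_t=\tfrac12\|u^t\|^2+\tfrac12\max\{\|v^t\|,\rho\}^2.$$

Then $\frac12\|z^t\|^2\le\Psi_t\le\frac12\|z^t\|^2+\frac12\rho^2$, so it suffices to show that

$$\Psi_{t+1}\le\Psi_t-\alpha_t(e_t+w_t)+3\rho\,\alpha_t\sigma_t.$$

Suppose that $t$ is outer. Then $\|v^t\|>\rho-G\alpha=\kappa G^2\alpha$, and (7) gives $\Delta_t>G^2\alpha$. Hence, by (5),

$$\Psi_{t+1}=\tfrac12\|z^{t+1}\|^2\le\Psi_t-\alpha_t(e_t+\Delta_t/2).$$

Suppose that $t$ is inner, and let $u=(u^t+u^{t+1})/2$. Then

$$\Psi_{t+1}-\Psi_t\le\tfrac12\|u^{t+1}\|^2-\tfrac12\|u^t\|^2=-\alpha_t(d^t)^Tu.$$

Since $G\alpha\le\rho$, we have $\|v^t\|\le2\rho$, and both $z^t$ and $z^{t+1}$ lie within $3\rho$ of $u$. The vectors $p^t$ and $q^t$ are orthogonal to $u$. Therefore

$$e_t+w_t=(\gamma_X^t-p^t)^Tz^t+(\pi^t-q^t)^Tz^{t+1}\le(d^t)^Tu+3\rho\,\sigma_t,$$

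which completes the proof. ◻

### 3.3 Arbitrary convex programs

The closed convex set $\partial_Xf(x^*)$ contains $0$. Let $F$ be its face that has $0$ in its relative interior, and take $V=\mathtt{span}\,F$. Since $F$ contains a ball of $V$ centred at the origin, (7) holds. In this subsection, $p^t$ and $q^t$ are the projections of $\gamma_X^t$ and $\pi^t$ onto $\partial_Xf(x^*)\cap V$ and $N_X(x^*)\cap V$, respectively.

**Lemma 3.3.** *Along any sequence of windows with $\bar e\to0$ and $\bar d\to0$, we have $\bar\sigma\to0$.*

*Proof.* Consider the quadruples $(x,x^+,\gamma,\pi)$ with $x,x^+\in X$, $\gamma\in\partial_Xf(x)$, $\pi\in N_X(x^+)$ and $\|\gamma\|,\|\pi\|\le G$. They form a compact set, on which $e$, $d$ and $\sigma$ are continuous. Each window defines a probability measure on this set, with weights $\alpha_t/A$. It suffices to show that $\sigma=0$ almost surely under every weak limit of these measures.

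Under such a limit, $e=0$ almost surely and $\gamma+\pi$ has mean zero. The function $e$ is the sum of the nonnegative terms $f^*-f(x)-\gamma^T(x^*-x)$ and $\pi^T(x^+-x^*)$. Their vanishing implies that $\gamma\in\partial_Xf(x^*)$ and $\pi\in N_X(x^*)\subseteq\partial_Xf(x^*)$.

The equal mixture of the distributions of $\gamma$ and $\pi$ is thus supported on $\partial_Xf(x^*)$ and has mean zero. The mean of a compactly supported distribution lies in the relative interior of the convex hull of its support. A convex subset whose relative interior meets a face is contained in that face (Rockafellar, 1970, Thm. 18.1). Hence $\gamma,\pi\in F\subseteq V$ almost surely, and $\sigma=0$. ◻

**Theorem 3.4 (The first-order error belongs to the upper bound).** *Let $\alpha_t=\alpha_0(t+1)^{-r}$ with $0<r\le1/2$, and let $I=\{t,\dots,2t-1\}$. Then, as $t\to\infty$,*

$$f^*-f_I^*=o(\alpha_t),\qquad\varphi_I-f^*=\frac1{2A}\sum_{s\in I}\alpha_s^2\left(\|\gamma_X^s\|^2-\|\pi^s\|^2\right)+o(\alpha_t).$$

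*Proof.* Outside any given neighbourhood of $X^*$, (2) eventually reduces the squared distance to $X^*$ by at least $c\alpha_t$ per iteration. Since $\alpha_t\to0$ and $\sum\alpha_t=\infty$, it follows that $\mathtt{dist}(x^t,X^*)\to0$. It therefore suffices to argue along a subsequence on which $x^t$ tends to some $x^*\in X^*$.

Take $\alpha=\alpha_t$, and note that $\alpha A\ge\alpha_0^2/2$. Le. 3.1 gives $\bar e\to0$ and $\bar d\to0$, so $\bar\sigma\to0$ by Le. 3.3. Then (8) yields

$$\tfrac12\|z^{2t}\|^2+A\bar e=o(\alpha A).$$

Hence $\bar e=o(\alpha)$. As $\alpha A$ is bounded away from zero, we also get $\|x^t-x^{2t}\|=o(\alpha A)$, that is, $\|\bar d\|=o(\alpha)$. The first claim follows from (6), and the second by summing (5). ◻

By Le. 3.1, the error of $\varphi_I$ has the exact order $\alpha_t$ whenever $\|d^t\|$ stays away from zero.

**Remark 3.5.** No power of $\alpha_t$ above the first is valid for all convex programs. Take $f(x)=|x|+|x|^{1+\delta}$ on $[-1,1]$, with $\nu^t=0$ and $|\gamma^t|\ge1$. For large $t$ we have $e_t=\delta|x^t|^{1+\delta}$ and $|x^t|+|x^{t+1}|\ge\alpha_t$. Hence $f^*-f_I^*\ge\bar e\ge c\,\alpha_t^{1+\delta}$.

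We apply the theorem to primal recovery (Shor, 1985; Larsson et al., 1999). Consider

$$\phi^*=\min\{\phi(y)\mid g(y)\le0,\ y\in Y\},$$

where $Y$ is convex and compact, and $\phi$ and the $n$ components of $g$ are convex and continuous. Suppose that a Lagrange multiplier vector $x^*$ exists. Let

$$f(x)=-\min_{y\in Y}\{\phi(y)+x^Tg(y)\},\qquad X=[0,\omega]^n,\qquad\omega\ge\|x^*\|_\infty+1.$$

Take $\gamma^t=-g(y^t)$, where $y^t$ solves the subproblem at $x^t$.

**Corollary 3.6 (Primal recovery).** *We have $\|g(\bar y)_+\|_1\le f^*-f_I^*$ and $|\phi(\bar y)-\phi^*|\le\omega(f^*-f_I^*)$. In particular, both errors are $o(t^{-1/2})$ in the setting of Thm. 3.4 with $r=1/2$.*

*Proof.* Here $f^*=-\phi^*$, and convexity gives $-f_I^*\ge\phi(\bar y)+\omega\|g(\bar y)_+\|_1$. The multiplier property gives $\phi(\bar y)\ge\phi^*-(\omega-1)\|g(\bar y)_+\|_1$. Combine the two inequalities. ◻

## 4 SECOND-ORDER ACCURACY FOR SMOOTH MINIMAX PROGRAMS

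### 4.1 Preliminaries

The following assumption is in force in Secs. 4 and 5.

**Assumption 4.1.** *We have $f=\max_{k\in\mathcal K}c_k$ and $X=\{x\mid a_i(x)\le0,\ i\in\mathcal I\}$, with finite, disjoint index sets. All $c_k$ and $a_i$ are convex on $\Re^n$ and have locally Lipschitz gradients. Some point $x^S$ satisfies $a_i(x^S)<0$ for all $i$.*

Put $J=\mathcal K\cup\mathcal I$, $h_k=c_k-f^*$ and $h_i=a_i$. Then $h_j(x)\le f(x)-f^*$ for all $x\in X$ and $j\in J$. On bounded sets we have the standard inequality

$$\|\nabla h_j(x)-\nabla h_j(y)\|^2\le C\left(h_j(x)-h_j(y)-\nabla h_j(y)^T(x-y)\right).\tag{9}$$

Let $M$ be the set of optimal multiplier vectors. These are the $\mu\in\Re_+^J$ with $\sum_{k\in\mathcal K}\mu_k=1$, $\sum_j\mu_j\nabla h_j(x^*)=0$ and $\mu_jh_j(x^*)=0$ for all $j$. By Slater's condition, $M$ is nonempty, convex and compact, and it does not depend on $x^*\in X^*$.

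Choose $\mu^*\in M$ with maximal support $J_+$. For $j\in J_+$ and $\mu\in M$, define

$$b_j=\nabla h_j(x^*),\qquad B_j(x)=h_j(x)-b_j^T(x-x^*)\ge0,\qquad L_\mu=\sum_{j\in J_+}\mu_jh_j=\sum_{j\in J_+}\mu_jB_j.$$

Write $L=L_{\mu^*}$. For $j\in J_+$ and $x\in X$,

$$B_j(x)\le CL(x),\qquad L(x)\le f(x)-f^*.\tag{10}$$

On bounded sets, (9) gives $\|\nabla B_j\|^2\le CB_j$, and hence

$$B_j(x)\le2B_j(y)+C\|x-y\|^2.\tag{11}$$

From now on, $V=\mathtt{span}\{b_j\mid j\in J_+\}$.

**Lemma 4.2.** *The inequality (7) holds. The vectors $b_j$, the functions $B_j$, the affine set $x^*+V^\perp$ and the constant $\kappa$ do not depend on $x^*\in X^*$. There is an $\hat x\in x^*+V^\perp$ with $h_j(\hat x)<0$ for all $j\notin J_+$.*

*Proof.* For $x\in X$, each number $b_j^T(x-x^*)$ is at most $f(x)-f^*$. Their combination with the positive weights $\mu_j^*$ is zero. Each is therefore at most $C(f(x)-f^*)$ in absolute value, which proves (7).

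If $x\in X^*$, then $x-x^*\in V^\perp$ by (7), and $B_j(x)=0$ by (10). Hence $\nabla h_j(x)=b_j$, and the independence follows.

Finally, consider the linear program of minimizing $\zeta$ over $(y,\zeta)$, subject to

$$h_k(x^*)+\nabla h_k(x^*)^Ty\le\zeta\quad(k\in\mathcal K),\qquad h_i(x^*)+\nabla h_i(x^*)^Ty\le0\quad(i\in\mathcal I).$$

Its value is zero and its dual solution set is $M$. A solvable linear program has a strictly complementary primal–dual solution (Goldman and Tucker, 1956). The corresponding $y$ satisfies the constraints in $J_+$ with equality and all the others strictly. Take $\hat x=x^*+\tau y$ with $\tau>0$ small. ◻

By this lemma, the constants below are uniform in $x^*\in X^*$.

### 4.2 Lower bounds and multipliers

Represent the vectors used by the method as

$$\gamma_X^t=\sum_{j\in J}\xi_j^t\nabla h_j(x^t),\qquad\pi^t=\sum_{j\in J}\lambda_j^t\nabla h_j(x^{t+1}).$$

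Here $\xi^t\ge0$ is supported on the pieces and constraints active at $x^t$, with $\sum_{k\in\mathcal K}\xi_k^t=1$. The vector $\lambda^t\ge0$ is supported on the constraints active at $x^{t+1}$. These coefficients are bounded, because $\nabla a_i(x)^T(x^S-x)\le a_i(x^S)<0$ for every constraint active at $x$.

Put $\mu^t=\xi^t+\lambda^t$. Then $\bar\mu$ is the ergodic multiplier vector of Larsson et al. (1998). Define

$$p^t=\sum_{j\in J_+}\xi_j^tb_j,\qquad q^t=\sum_{j\in J_+}\lambda_j^tb_j,\qquad m_t=\sum_{j\notin J_+}\mu_j^t.$$

The inequality $b_j^T(x-x^*)\le h_j(x)$ shows that $p^t$ and $q^t$ are admissible reference vectors.

**Lemma 4.3.** *The following estimates hold:*

$$\sigma_t\le C(\sqrt{e_t}+m_t),\qquad\bar m\le C(\sqrt{\bar e}+\|\bar d\|),\tag{12}$$

$$\mathtt{dist}(\bar\mu,M)\le C(\sqrt{\bar e}+\|\bar d\|),\tag{13}$$

$$\Delta_t\le2w_t+C\alpha,\qquad\sum_{j\in J_+}\mu_j^tB_j(x^t)\le C(w_t+\alpha^2).\tag{14}$$

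*Proof.* By complementarity, $\ell_t-f^*$ is the sum of the linearizations of the $h_j$ at $x^t$, with weights $\xi_j^t$, and at $x^{t+1}$, with weights $\lambda_j^t$. Evaluate this sum at $x^*$. Using $h_j(x^*)\le0$, (9) and the Cauchy–Schwarz inequality, we obtain

$$\sum_{j\in J_+}\left(\xi_j^t\|\nabla h_j(x^t)-b_j\|+\lambda_j^t\|\nabla h_j(x^{t+1})-b_j\|\right)\le C\sqrt{e_t}.\tag{15}$$

This gives the first part of (12).

Next, evaluate the same sum at $\hat x$. A linearization with $j\notin J_+$ is at most $h_j(\hat x)\le-c$. One with $j\in J_+$, taken at a point $x$, is nonpositive at $x^*$. Its value at $\hat x$ is therefore at most

$$\nabla h_j(x)^T(\hat x-x^*)=(\nabla h_j(x)-b_j)^T(\hat x-x^*).$$

By (15),

$$-e_t+(d^t)^T(\hat x-x^*)=\ell_t(\hat x)-f^*\le-c\,m_t+C\sqrt{e_t}.$$

Since $e_t$ is bounded, averaging and Jensen's inequality give the second part of (12).

The set $M$ is described by the linear system

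$$\mu\ge0,\qquad\sum_{k\in\mathcal K}\mu_k=1,\qquad\mu_j=0\ \ (j\notin J_+),\qquad\sum_{j\in J_+}\mu_jb_j=0.$$

The residual of $\bar\mu$ in this system is at most $\bar m+\bar\sigma+\|\bar d\|$. The distance to a nonempty polyhedron is bounded by a constant times the residual (Hoffman, 1952). This proves (13).

For an outer iteration, (14) follows from (10). For an inner iteration,

$$w_t\ge\Delta_t-(p^t)^Tv^t\ge\Delta_t-C\alpha.$$

Moreover, $b_j^T(x-x^*)=h_j(x)-B_j(x)$ and complementarity give

$$w_t\ge\sum_{j\in J_+}\left(\xi_j^tB_j(x^t)+\lambda_j^tB_j(x^{t+1})\right).$$

Now apply (11) to $x^t$ and $x^{t+1}$. ◻

**Lemma 4.4.** *For every window and every $x^*\in X^*$,*

$$\|z^{t_1}\|^2+A(\bar e+\bar w+\alpha\bar m)\le C\left(\|z^{t_0}\|^2+\alpha^2+\alpha^2A\right).\tag{16}$$

*Proof.* Add $\alpha A\bar m$ to both sides of (8). By (12) and Young's inequality,

$$\begin{aligned}3\rho A\bar\sigma+\alpha A\bar m&\le C\alpha A\sqrt{\bar e}+C\alpha\|x^{t_0}-x^{t_1}\|\\&\le\tfrac12A\bar e+C\alpha^2A+\tfrac14\|z^{t_1}\|^2+\|z^{t_0}\|^2+C\alpha^2.\end{aligned}$$

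The terms $\frac12A\bar e$ and $\frac14\|z^{t_1}\|^2$ are absorbed by the left-hand side. ◻

**Theorem 4.5 (Second-order accuracy).** *Let Ass. 4.1 hold. For every window whose step lengths are at most $\alpha\le1$,*

$$f^*-f_I^*\le C\left(\frac1A+\alpha^2\right),\qquad\mathtt{dist}(\bar\mu,M)\le C\left(\frac1{\sqrt A}+\alpha\right).$$

*For $\alpha_t=\alpha_0(t+1)^{-1/3}$ and $I=\{t,\dots,2t-1\}$, these errors are $O(t^{-2/3})$ and $O(t^{-1/3})$, respectively.*

*Proof.* Le. 4.4 gives $\bar e\le C(1/A+\alpha^2)$, and $\|\bar d\|\le\min\{G,D/A\}\le\sqrt{GD/A}$. Apply (6) and (13). For the stated step lengths, $A$ has the order $t^{2/3}$. ◻

The step lengths in a window need not be monotone, and they may be chosen adaptively. By Cor. 3.6, the rate $t^{-2/3}$ also holds for primal recovery whenever the dual function has the form required by Ass. 4.1.

## 5 UPPER BOUNDS AND TERMINATION

### 5.1 Preliminaries

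With long steps, the objective values may remain at a distance of order $\alpha$ from $f^*$. We show that the iterates nevertheless come within $O(\alpha)$ of points whose error is $O(\alpha^2)$. A few blocks of shorter steps then reach this accuracy. One more assumption is used.

**Assumption 5.1.** *There is a $C$ such that $L_{\mu'}(x)\le CL_\mu(x)$ for all $\mu,\mu'\in M$ and $x\in X$.*

It holds in each of the following cases, none of which requires strict complementarity.

- The multiplier vector is unique.
- The objective is a smooth convex function plus a polyhedral one, and the constraints are affine. Then all the $L_\mu$ coincide.
- The pieces $c_k$ are strongly convex. Then every $L_\mu$ lies between $c\|x-x^*\|^2$ and $C\|x-x^*\|^2$ on $X$.

**Lemma 5.2.** *For every $x\in X$, with $\Delta=f(x)-f^*$, there is an $x'\in X$ such that*

$$\|x'-x\|\le C\Delta,\qquad f(x')-f^*\le C\left(L(x)+\Delta^2\right).$$

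*Proof.* Put $\epsilon=L(x)+\Delta^2$, so that $\epsilon\le C\Delta$ by (10). The point $y^1=x-P_V(x-x^*)$ is within $\kappa\Delta$ of $x$. Hence $h_j(y^1)\le C\Delta$ for all $j$.

Let $y^2=(1-s)y^1+s\hat x$ with $s=\min\{1,C'\Delta\}$. If $C'$ is large enough, then $h_j(y^2)\le0$ for $j\notin J_+$. Since $y^2\in x^*+V^\perp$, (10) and (11) give $h_j(y^2)=B_j(y^2)\le C\epsilon$ for $j\in J_+$.

Finally, let $x'=(1-s')y^2+s'x^S$ with $s'=\min\{1,C''\epsilon\}$. For $C''$ large enough this point is feasible, and it satisfies both estimates. ◻

**Definition 5.3.** A *cycle of order $N$* consists of three consecutive blocks of $N$ iterations each, with the step lengths $N^{-1}$, $N^{-3/2}$ and $N^{-2}$. Given $\vartheta\in[0,\frac12]$ and $\Lambda\ge1$, the *cyclic rule* runs through the epochs $N=1,2,4,\dots$, where epoch $N$ consists of $R_N=\lceil\Lambda N^{2-4\vartheta}\rceil$ cycles of order $N$.

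**Lemma 5.4.** *Let Ass. 5.1 hold. Suppose that the first block of a cycle of order $N$ satisfies*

$$\bar e+\bar w+\alpha\bar m\le K\alpha^2,\qquad\alpha=1/N,\tag{17}$$

*for some $x^*\in X^*$. Let $y$ be the iterate reached at the end of that block. Then, with $C_K$ depending only on $K$, $G$ and the program:*

*(a) there is a $y'\in X$ with $\|y'-y\|\le C_K\alpha$ and $f(y')\le f^*+C_K\alpha^2$;*

*(b) some iterate of the third block satisfies $\Delta_t\le C_K\alpha^2$.*

*Proof.* In this proof, the constants may depend on $K$.

(a) In the first block $A=1$, and (17) gives $w_t\le NK\alpha^2=K\alpha$ for each $t$. By (14) and (7), both $\Delta_t$ and $\|v^t\|$ are at most $C\alpha$ throughout the block. By Lipschitz continuity, the same holds at $y$.

Since $p^t+q^t\in V$, we have $\|u^{t+1}-u^t\|\le\alpha\sigma_t$. The total movement of $u^t$ is thus at most $\bar\sigma\le C(\sqrt{\bar e}+\bar m)\le C\alpha$. So the whole block lies within $C\alpha$ of $y$, and $\|\bar d\|\le C\alpha$.

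By (13), there is a $\mu\in M$ with $\|\mu-\bar\mu\|\le C\alpha$. By (11) and (14),

$$\sum_{j\in J_+}\bar\mu_jB_j(y)\le C(\bar w+\alpha^2)\le C\alpha^2.$$

Also $B_j(y)\le C\alpha$ by (10), so $L_\mu(y)\le C\alpha^2$. Ass. 5.1 gives $L(y)\le C\alpha^2$, and Le. 5.2 provides $y'$.

(b) Let $\tau=N^{-3/2}$. Applying (2) with the point $y'$ shows that, during the second block,

$$\|x^t-y'\|^2\le C\alpha^2+N\left(C\tau\alpha^2+\tau^2G^2\right)\le C\alpha^2.$$

Hence $\Delta_t\le C\alpha$, and $L(x^t)\le C\alpha^2$ by (10) and (11). Le. 5.2 now supplies constants $C_1$ and $C_2$ such that the distance $r_t$ from $x^t$ to

$$S=\{x\in X\mid f(x)\le f^*+C_1\alpha^2\}$$

satisfies $r_t\le C_2\Delta_t$. Use (2) with the nearest point of $S$, and note that $\alpha^2\le\tau$. This gives

$$r_{t+1}^2\le r_t^2-2\tau r_t/C_2+(2C_1+G^2)\tau^2.$$

Put $C_3=C_2(2C_1+G^2)$. If $r_t\ge C_3\tau$, then $r_{t+1}\le r_t-\tau/(2C_2)$. Otherwise $r_{t+1}\le(C_3+G)\tau$. At the end of the second block, the distance to $S$ is therefore at most

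$$\max\left\{CN^{-1}-N^{-1/2}/(2C_2),\ (C_3+G)\tau\right\}\le C\tau,$$

since the first entry is negative for all large $N$.

Summing (2) over the third block gives

$$\min_t\Delta_t\le C_1\alpha^2+\frac{C\tau^2+G^2N^{-3}}{2N^{-1}}\le C\alpha^2.\qquad◻$$

### 5.2 Rates of convergence

**Theorem 5.5 (Rates for the cyclic rule).** *Let Ass. 4.1 and 5.1 hold, and use the cyclic rule in the method (1).*

*(a) Take $\vartheta=0$ and any $\Lambda\ge1$. Let $I$ be the last epoch completed by iteration $t$. Then*

$$\min_{s\le t}f(x^s)-f_I^*=O(t^{-2/3}).$$

*An $\varepsilon$-optimal solution is thus found and verified in $O(\varepsilon^{-3/2})$ iterations.*

*(b) Suppose that (4) holds with $0<\vartheta\le\frac12$. There is a $\Lambda_0$, depending on the program and on $G$, such that every $\Lambda\ge\Lambda_0$ gives*

$$\min_{s\le t}f(x^s)-f^*=O\left(t^{-2/(3-4\vartheta)}\right).$$

*Proof.* Let $D_N$ be the distance to $X^*$ at the start of epoch $N$. The total step length of the epoch lies between $R_N$ and $3R_N$. Apply (16) to the epoch, with $\alpha=1/N$ and the nearest solution as $x^*$. Its right-hand side is at most $C_4(D_N^2+R_N/N^2)$, where $C_4$ does not depend on $\Lambda$.

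Suppose that

$$D_N^2\le C_5R_N/N^2.\tag{18}$$

The first block of each cycle has total step length one. Hence at least one of the $R_N$ cycles satisfies (17) with $K=C_4(C_5+1)$. By Le. 5.4(b), the epoch contains an iterate with $\Delta_t\le C_K/N^2$. The epochs up to $N$ use $O(N^{3-4\vartheta})$ iterations. The rates for the objective values therefore follow once (18) is proved for all $N$.

For $\vartheta=0$, (18) holds with $C_5=D^2$. In this case $A\ge N^2$ for the epoch, so Thm. 4.5 gives $f^*-f_I^*\le C/N^2$. This proves (a).

For $\vartheta>0$, take $C_5=12C_4$, which fixes $K$. We prove (18) by induction. It holds for $N=1$ if $\Lambda\ge D^2/C_5$. If it holds for $N$, then Le. 5.4(a) and (4) give an iterate $y$ in the epoch with

$$\mathtt{dist}(y,X^*)^2\le C_6N^{-4\vartheta},$$

where $C_6$ does not depend on $\Lambda$. Apply (16) from $y$ to the end of the epoch, now with the solution nearest to $y$. For $\Lambda\ge C_6$ we obtain

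$$D_{2N}^2\le C_4(C_6+2\Lambda)N^{-4\vartheta}\le12C_4\Lambda(2N)^{-4\vartheta}\le C_5R_{2N}/(2N)^2.$$

This completes the induction. ◻

In part (a), the step lengths use no information about the program.

## 6 OPTIMALITY OF THE EXPONENTS

We now construct programs on which movement away from the kink must be paid for by movement away from the solution. This limits the progress of every single step, whatever its length.

**Theorem 6.1 (No step lengths give better exponents).** *Let $0\le\vartheta\le\frac12$ and $\varepsilon>0$. There is a program in $\Re^2$ that satisfies Ass. 4.1 and (4), has a unique solution $x^*$ and a unique multiplier vector, and has the following property.*

*Start the method (1) at any $x^0\ne x^*$, with $\nu^t=0$, with $\gamma^t$ the gradient of an active piece, and with arbitrary step lengths. Then, for all $t$, both*

$$f(x^t)-f^*\qquad\text{and}\qquad f^*-\left(f(x^t)+(\gamma^t)^T(x^*-x^t)\right)$$

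*are at least $c\,(t+1)^{-2/(3-4\vartheta)-\varepsilon}$, where $c$ depends only on the program and $x^0$. For $\vartheta=\frac12$, one may take $\varepsilon=0$ and strongly convex pieces.*

*Proof.* Fix scalars $p\ge2$ and $0<\delta\le1$, and put

$$\beta=\frac{p+\delta}{2+\delta}\ge1,\qquad q=1+\frac{p-1}\beta\ge2,\qquad\eta=p-2+\beta.$$

Define

$$Q(x_1,s)=\frac\delta2\int_0^1(s-\theta x_1)_+^2\,\theta^{\delta-1}\,d\theta,\qquad c_\pm(x)=\frac{|x_1|^p}p\pm x_2+\frac{x_2^2}2+Q(x_1,\pm x_2).$$

These functions are convex and have locally Lipschitz gradients. Let $f=\max\{c_+,c_-\}$. The sign of $x_2$ determines the active piece. Further, let

$$H(s)=\frac{\delta}{48q}|s|^q,\qquad\Phi(x)=x_1+H(x_2),\qquad X=\{x\mid x_1\ge0,\ \Phi(x)\le\Phi_{\max}\},$$

where $0<\Phi_{\max}\le H(1)$ is chosen below. Then $X\subseteq[0,1]\times[-1,1]$, and Ass. 4.1 holds.

The unique solution is $x^*=0$, with $f^*=0$. The unique multiplier vector has weight $\frac12$ on each piece and zero on the constraints. Since $f(x)\ge x_1^p/p+|x_2|$ on $X$, the error bound holds with exponent $1/p$.

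Consider a step from $x\in X$. By symmetry, assume that $s=x_2\ge0$ and that $c_+$ is used. Its gradient is $(x_1^{p-1}-\Gamma,\ \gamma_2)$, where $1\le\gamma_2\le3$ and

$$\Gamma=\delta\int_0^1(s-\theta x_1)_+\,\theta^\delta\,d\theta.$$

We claim that

$$\Gamma+x_1^{p-1}\ge\frac\delta{16}\,s^{q-1}=3H'(s).\tag{19}$$

If $s\le x_1^\beta$, then $x_1^{p-1}\ge s^{q-1}$. Otherwise, $\theta x_1\le s/2$ for $\theta\le\frac12s^{1-1/\beta}$. Integrating over these $\theta$ gives

$$\Gamma\ge\frac\delta{16}\,s^{1+(1+\delta)(1-1/\beta)}=\frac\delta{16}\,s^{q-1}.$$

This proves (19).

Before the projection, the new point is $x^+=(x_1-\chi\tau,\ s-\tau)$, where $\tau=\alpha_t\gamma_2>0$ and, by (19),

$$\chi=\frac{x_1^{p-1}-\Gamma}{\gamma_2}\le x_1^{p-1}-\frac\Gamma3\le2x_1^{p-1}-H'(s).$$

Since $q\ge2$, the function $H$ is uniformly convex:

$$H(s-\tau)-H(s)+H'(s)\tau\ge c\,\tau^q.$$

Consequently, for every $\tau>0$,

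$$\Phi(x^+)-\Phi(x)\ge-2x_1^{p-1}\tau+c\,\tau^q\ge-C_7x_1^{p-1+\beta}\ge-C_7\Phi(x)^{1+\eta},$$

where $C_7$ depends only on $p$ and $\delta$.

If the projection of $x^+$ satisfies $\Phi=\Phi_{\max}$, then the iteration has not decreased $\Phi$. Otherwise it coincides with the projection onto the half-plane $x_1\ge0$, which does not decrease $\Phi$. In both cases, $\Phi_t=\Phi(x^t)$ satisfies

$$\Phi_{t+1}\ge\Phi_t\left(1-C_7\Phi_t^\eta\right).$$

Choose $\Phi_{\max}$ so that $C_7\Phi_{\max}^\eta\le\frac12$. Then $\Phi_{t+1}^{-\eta}\le\Phi_t^{-\eta}+C$. Since $\Phi_0>0$, we obtain $\Phi_t\ge c(t+1)^{-1/\eta}$.

The function $Q$ is nonnegative and positively homogeneous of degree two. Hence the linearization of the active piece at $x$ has an error at $x^*$ of at least $(1-1/p)x_1^p+x_2^2/2$. Both this error and $f(x)$ are at least $c\,\Phi(x)^p$, because $\Phi(x)\le x_1+|x_2|$ and $|x_2|\le1$. Both quantities in the theorem are therefore at least $c(t+1)^{-p/\eta}$.

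As $\delta\to0$, the exponent $p/\eta$ tends to $2/(3-4/p)$. Take $p=1/\vartheta$ if $\vartheta>0$, and $p$ large if $\vartheta=0$. For $p=2$ we have $\eta=1$ for every $\delta$, and the pieces are strongly convex. ◻

The second quantity in the theorem shows that every linearization collected up to iteration $t$ is too low at $x^*$. No convex combination of them, and not even the full cutting plane model, gives a lower bound with a better exponent. This remains true if the step lengths are chosen with complete knowledge of the program.

## 7 CONCLUSIONS AND FURTHER RESEARCH

For a fixed convex program, the ergodic lower bound does not contain the first-order step length error of the classical estimate. For smooth minimax programs, the remaining error is of second order. Under Ass. 4.1 and 5.1, Thms. 5.5 and 6.1 determine the best exponent that the traditional subgradient method can guarantee. It is $2/3$ without a growth condition and $2/(3-4\vartheta)$ under the error bound (4). The classical exponents are $1/2$ and $1/(2-2\vartheta)$.

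Ass. 5.1 is used only for the upper bounds, and we do not know whether it can be removed. The threshold $\Lambda_0$ in Thm. 5.5(b) depends on the program, so an adaptive version would be useful. Le. 3.2 holds for all convex programs, and it may also give sharp exponents for degenerate semidefinite programs.

Thm. 6.1 restricts only methods that step along a single subgradient. Methods that combine subgradients can be much faster; see, for example, Davis and Jiang (2022). Any further gain in the exponent from ergodic sequences must therefore come from feeding them back into the iteration.
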